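# Deterministic Exact Averaging on Anonymous Synchronous Digraphs with $O(mn^{2/3}\log^2 n)$ Short Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many messages are needed for exact quantized average consensus over a fixed, strongly connected digraph with $n$ nodes and $m$ edges. The nodes are synchronous and can address their outgoing links individually. They have no identifiers, no random bits and no knowledge of global parameters. We present an algorithm under which every node obtains the exact average, and all transmissions cease, within $O(n^{7/3}\log n)$ steps. It sends $O(mn^{2/3}\log^2 n)$ messages of logarithmic length in total, and uses polynomial local memory and computation. To our knowledge, this is the first $o(nm)$ bound on the number of short messages for deterministic anonymous nodes. We also construct digraphs with $m=2n$ on which every deterministic polynomial-time mass summation algorithm with short messages sends $\Omega(n^2/\log n)$ of them. On the same digraphs, round-robin mass summation can take exponential time, contrary to the $O(nm^2)$ bound stated for it.

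## I. INTRODUCTION

Many coordination tasks in sensor and multi-agent networks reduce to *average consensus*, in which each agent starts with a number and all agents must learn the mean. When the links have limited capacity and the agents run on batteries, messages should be short and few, and should stop once the mean is known. Directed links make this difficult, because an agent is not told where its messages arrive.

Rikos and Hadjicostis [1] addressed these requirements through *mass summation*. Integer pairs travel through the network and are added when they meet. Their main result [1, Proposition 4] states that a deterministic algorithm reaches the exact average on every strongly connected digraph in $O(nm^2)$ steps and then stops transmitting. The algorithm uses neither identifiers nor global parameters. A follow-up paper [2] states a bound of $n+(n-1)m$ transmissions per node.

In this paper, we strengthen that result for deterministic, anonymous, synchronous nodes without global knowledge.

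- We reach the exact average and stop transmitting within $O(n^{7/3}\log n)$ steps, using $O(mn^{2/3}\log^2 n)$ messages of logarithmic length (Proposition 3). The average link therefore carries a sublinear number of messages. If out-degrees are bounded, so does every link.
- On certain sparse digraphs, this is polynomially fewer messages than any deterministic polynomial-time mass summation algorithm with short messages can achieve (Proposition 4).
- The $O(nm^2)$ bound does not hold for the algorithms of [1], which can need $2^{n/4}$ steps (Proposition 5). None of our proofs relies on it.

The price is local work. Our nodes store tables of polynomial size and solve linear programs, whereas those of [1] keep a few integers.

Section II discusses related work, and Sections III and IV give the model and the problem. Section V groups the nodes into a few clusters, and Section VI computes the average from these clusters. Section VII removes the need for a bound on $n$ and proves the main result. Section VIII contains the lower bounds, and Section IX concludes.

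## II. LITERATURE REVIEW

Among *probabilistic* methods, the gossip algorithms of [3] for undirected graphs and of [4] for digraphs converge almost surely to integers adjacent to the average. The randomized algorithm of [1] obtains the exact average almost surely, but it keeps transmitting.

Among *deterministic* methods, the closest to our setting are [1] and [2]. The algorithm of [5] converges asymptotically with a fixed number of bits per message, and relies on knowledge of the diameter. History trees yield the exact average in anonymous dynamic digraphs in $2n-2$ steps [6], and terminating counting in at most $2n-1$ steps when the number of leaders is known [7]. These algorithms are faster than ours, but they send a message of polynomial length on every edge in every step. One-bit messages suffice in undirected dynamic networks, with roughly cubic running time [8].

Message complexity has been studied mainly in *distributed computing*. Afek and Gafni [9] use $O(nm)$ messages to build spanning trees directed to and from a root, given a leader or identifiers. Sums are easy to compute from such trees. Attiya, Snir and Warmuth [10] compute on synchronous anonymous rings of known size with $O(n\log n)$ messages. We know of no earlier $o(nm)$ bound with short messages for deterministic anonymous nodes on general digraphs.

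We borrow several ideas. Merging clusters along directed cycles comes from [11] and [9]. Growing clusters to a threshold before a global stage comes from [12]. Discarding candidates until the remaining ones look alike appears in [10]. Recovering the sizes of anonymous classes from flow-balance equations is central to [6] and [7]. Our contribution is to grow clusters cheaply without naming them or electing leaders in them, and then to select few balance equations.

## III. NOTATION AND MATHEMATICAL BACKGROUND

The network is a fixed, strongly connected digraph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes and $m\ge n$ edges, without self-loops or parallel edges. Node $v$ has out-degree $\mathcal D_v^+$, and $\Delta=\max_v\mathcal D_v^+$. Its outgoing edges are numbered $1,\dots,\mathcal D^+_v$ in an arbitrary order. These numbers are its *ports*.

All nodes start at step $k=0$ and run the same deterministic program. In each step, a node may send one message through each port. It then receives the multiset of messages sent to it, with no indication of their senders. A message is one use of one edge, so a broadcast by $v$ counts as $\mathcal D_v^+$ messages.

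A node may designate one port as its *pointer*. A node without a pointer is a *root*. If the pointers are acyclic, they lead from every node to a unique root, and the nodes led to a given root form its *tree*. A node set is *closed* if no pointer leaves it.

A *cluster* is either a single node or a connected union of labeled simple directed cycles, in which cycles with equal labels are node-disjoint. The edges of these cycles make the cluster strongly connected. For each such cycle through it, a node stores an *entry* consisting of the label and the port used. A node does not know the size of its cluster, and clusters have no names. To *dissolve* a cluster is to erase its entries. A node in no cluster is *free*.

## IV. PROBLEM FORMULATION

Each node $v$ initially knows only its out-degree and a value $y_v[0]\in\mathbb Z$. Let
$$q=\frac1n\sum_{v\in\mathcal V}y_v[0],\qquad Y=1+\max_v|y_v[0]|.$$
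Node $v$ maintains integer state variables $y_v^s$ and $z_v^s$. We require a step $k_0$ after which no message is sent, and an integer $\alpha\ge1$, such that
$$y_v^s[k]=\frac{\sum_u y_u[0]}{\alpha},\qquad z_v^s[k]=\frac n\alpha\qquad\text{for all }v\in\mathcal V,\ k\ge k_0. \tag{1}$$
In particular, $y_v^s/z_v^s=q$. As in [1], the nodes are not required to know that step $k_0$ has been reached.

## V. CLUSTER FORMATION WITHOUT IDENTIFIERS

In this section and the next, all nodes share an integer $i\ge1$, and we put
$$K=2^i,\qquad \lambda=K^2,\qquad N=K^3,\qquad L=\log_2N+1.$$
The number $N$ is a guessed upper bound on $n$, and it may be wrong.

The nodes follow a timetable that depends only on $i$. Every procedure call has a fixed duration, and nodes with nothing to do wait. A node raises an *alarm* if it still has something to send when a call expires, if an instruction is undefined for it, or where stated below. An execution is *regular* if all nodes take part and no alarm is raised. In a regular execution, every call therefore runs to completion.

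### A. Basic Procedures

**Gossip$(c)$** ($cN$ steps). This runs on $\mathcal G$, or within each of several disjoint clusters. Every node starts with at most one item. It keeps the first $c$ distinct items that it sees, beginning with its own and breaking ties by value. It sends each kept item once on all its outgoing edges in the graph concerned, at the rate of one item per step.

**Sweep** ($N+1$ steps). This runs on an edge set $F$ with at most one edge leaving each node. Nodes may hold integer inputs or pairs of integers. First, a greeting is sent on every edge of $F$. Once a node has received as many reports as greetings, it adds the reports to its input. It then reports the sum on its edge of $F$, if it has one.

**Route$(R)$** ($N$ rounds of $N$ steps). This runs in a cluster $X$ with $\emptyset\ne R\subseteq X$. All pointers of $X$ are erased, and the nodes of $R$ are declared *settled*. Each round proceeds as follows.

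1. Every newly settled node sends, on each of its cluster edges, the largest label of a cycle using that edge.
2. Whenever an unsettled node receives labels, it takes the largest one, $\ell$. If $\ell$ exceeds all labels that it has forwarded, it sets its pointer along its cycle labeled $\ell$ and forwards $\ell$ there. Settled nodes ignore labels.
3. At the end of the round, all nodes that forwarded a label become settled.

A node of $X$ that is unsettled after the last round raises an alarm.

**Compare.** The roots of a cluster hold values, and the cluster runs Gossip$(2)$ on them.

**Halve.** This is used after Compare has found unequal values. Let $R_1$ be the set of roots whose second kept item exceeds their own value, and let $R_2$ contain the other roots. The cluster runs Route$(R_2)$. By a Sweep along its pointers, it finds the set $R'$ of nodes in $R_2$ whose trees meet $R_1$. It then runs Route$(R')$.

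**Lemma 1.** *Suppose that all nodes take part and no alarm has been raised so far. If $n\le N$, these procedures raise no alarm. For any $n$, a call without an alarm has the following outcome.*

1. *After Gossip$(c)$ with $d$ distinct initial items, every node holds $\min(c,d)$ items.*
2. *In a Sweep, the nodes that have an edge of $F$ but never report are exactly those on cycles of $F$. A node without an edge of $F$ obtains the sum of the inputs of all nodes that reach it along $F$, including itself.*
3. *After Route$(R)$, the cluster is closed, its pointers are acyclic, and its root set is $R$.*
4. *Compare tells every node of the cluster whether the values are equal and, if so, their common value. Halve reduces the number of roots in the cluster to at most half.*

*Proof.* 1) Until Gossip is complete, some node sends a kept item in every step, so $cn$ steps suffice. Suppose that a node ends with fewer than $c$ items. It has then kept all items of its in-neighbors, so they too have fewer than $c$. By strong connectivity, it holds all $d$ items.

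2) Each node reports at most once, so $n+1$ steps suffice. A node receives all its reports if and only if no cycle of $F$ reaches it. Since no edge of $F$ leaves a cycle of $F$, such a cycle reaches only its own nodes. The claim about sums follows by induction from the leaves.

3) A label moves without delay along one simple cycle, which contains the settled node that launched it. Each round is therefore complete within $n$ steps. A round settles all cluster out-neighbors of the nodes settled earlier, so $n-1$ rounds settle all of $X$.

No pointer leads to a node settled in a later round. A pointer cycle would thus consist of nodes settled in the same round. Along their pointers, the last label forwarded is nondecreasing, so it would be a constant $\ell$ on the pointer cycle. The pointer cycle would then be a cluster cycle labeled $\ell$. But that cycle contains the node that launched $\ell$ on it, which was settled earlier. This is a contradiction.

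4) The claim about Compare follows from 1). A root with the least value is in $R_1$, and a root with the greatest value is in $R_2$. Both sets are thus nonempty, and $1\le|R'|\le\min(|R_1|,|R_2|)$. ∎

### B. Distributed Cluster Formation Algorithm

A cluster grows by sending probes from its roots and absorbing the cycles that they close. If its roots observe different outcomes, the cluster uses the difference to halve their number. Each cluster is *active*, *split*, *leaving* or *final*, and each of its nodes stores this status.

**Algorithm 1.**

**Initialization:** There are no pointers and no clusters.

The nodes run $L$ phases. At the start of a phase, each root outside the final clusters is called a *seed* and forms an active single-node cluster. All nodes are marked *unexplored*. Steps 1–3 are repeated for iterations $\tau=1,\dots,\lambda$, and are followed by Steps 4 and 5.

**Step 1. Probing:** Every node saves its pointer, or the fact that it has none. Denote the saved pointers by $\pi_\tau$. For $p=1,\dots,\lambda$ in turn, do the following.

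- Each unexplored root of an active cluster sends a probe through port $p$, if it has this port.
- Free nodes and non-root nodes of active clusters forward one probe along $\pi_\tau$ when they first receive one. All other probes are dropped. This process is cut off after $\lambda$ steps in total, without an alarm.
- A Sweep on the edges used by the probes finds their cycles. These cycles receive the label $(\tau,p)$. Labels are ordered lexicographically.

The cycles found are added to the active clusters that they meet, and clusters connected by them merge. Every root $r$ that probed becomes *explored*. Let $\beta(r)$ be the least $p\le\min(\mathcal D_r^+,\lambda)$ such that $r$ is on no cycle labeled $(\tau,p)$. Put $\beta(r)=0$ if there is no such $p$.

**Step 2. Comparing:** Each active cluster runs Compare on $\beta$. If the values differ, it becomes split. If they are equal and positive, it becomes leaving, and its roots record $(\tau,\beta)$. If they are all zero, it stays active.

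**Step 3. Moving the roots:** An active cluster with no unexplored node becomes final. Every other active cluster finds the least label $(\sigma,p)$ of its cycles through unexplored nodes.

The first test takes one call of Gossip$(1)$, started by the unexplored nodes. The minimum takes $O(L)$ further calls. Each unexplored node proposes its least label. For each bit, from the most significant, the remaining proposers with bit 0 start a call, and those with bit 1 withdraw if they hear it.

The nodes of the cluster now restore the pointers $\pi_\sigma$. Every resulting root that lies on a cycle labeled $(\sigma,p)$ sends a token along that cycle to the next root ($N$ steps). The token *selects* the first unexplored node that it meets, if any. A root takes value 1 if it receives a token that has made a selection, and value 0 otherwise. The cluster runs Compare on these values.

If they differ, the cluster becomes split. Otherwise each root sets its pointer to port $p$, and each selected node erases its pointer.

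**Step 4. Leaving:** Clusters that are still active become final. Each root of a leaving cluster sets its pointer to its recorded port $\beta$, and the leaving clusters are dissolved. A Sweep on all pointers finds the pointer cycles. Each becomes a new cluster, called a *ring*, with label $(0,0)$.

The former roots on a ring erase their pointers again and run Compare on their recorded pairs $(\tau,\beta)$. The ring becomes final if these are equal, and split otherwise.

**Step 5. Halving:** Every split cluster runs Halve and is then dissolved.

After phase $L$, any root outside the final clusters raises an alarm.

### C. Analysis of Cluster Formation

**Lemma 2.** *In a regular execution, the following hold before and after each iteration.*

1. *The pointers are acyclic, and the clusters are disjoint and closed.*
2. *Every free node still has the pointer that it had at the start of the phase.*
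3. *Every cluster created in the phase contains as many roots as seeds.*
4. *The roots of active clusters are unexplored.*

*Property 1 also holds at the end of each phase.*

*Proof.* All four properties hold at the start of a phase if property 1 held at the end of the preceding one, and they hold initially.

For fixed $\tau$ and $p$, each node sends a probe on at most one edge. The cycles labeled $(\tau,p)$ are therefore disjoint. Each contains a root of an active cluster, because $\pi_\tau$ is acyclic. Each consists of free nodes and nodes of active clusters. A free node joins a cluster together with the head of its pointer. Hence Steps 1 and 2 preserve properties 1–3.

Consider a cluster $X$ that restores $\pi_\sigma$ in Step 3. Its seeds are explored and its other nodes lie on cycles, so the label $(\sigma,p)$ is well defined. The set $X$ is a union of clusters that were active at the start of iteration $\sigma$ and of nodes that were then free.

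Those clusters are closed under $\pi_\sigma$ and contain as many $\pi_\sigma$-roots as seeds. Each of those free nodes later joined through a cycle containing its pointer, which by property 2 was still given by $\pi_\sigma$. Thus restoring $\pi_\sigma$ leaves $X$ closed and acyclic, with as many roots as seeds. No pointer cycle can enter and leave a closed set, so the pointers remain acyclic globally.

Some cycle labeled $(\sigma,p)$ in $X$ contains an unexplored node, and the restored roots are explored. Hence some root takes value 1. If the values are equal, then every root is on a cycle with this label, and exactly one node is selected between each root and the next.

After the roots point through port $p$, every pointer cycle in $X$ passes through a former root. It is therefore one of the cycles labeled $(\sigma,p)$. Erasing the pointers of the selected nodes cuts all these cycles. The new roots are unexplored and are as numerous as the old ones. This proves properties 1–4 for the iteration.

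In Step 4, no pointer cycle meets an undissolved cluster, since such a cluster is closed and acyclic. Each pointer cycle contains a former root and is cut when that root erases its pointer. The rings are thus disjoint closed clusters. Step 5 preserves property 1 by Lemma 1. ∎

**Lemma 3.** *In a regular execution, every final cluster has at least $\lambda$ nodes or contains all of $\mathcal V$.*

*Proof.* A cluster $X$ can become final in three ways.

First, it may stay active for all $\lambda$ iterations. By Lemma 2, each iteration then explores a new node of $X$, so $|X|\ge\lambda$.

Second, it may have no unexplored node in Step 3. Every $v\in X$ has then probed with $\beta(v)=0$, so its first $\min(\mathcal D^+_v,\lambda)$ ports lead into $X$. If some $v\in X$ has $\mathcal D_v^+\ge\lambda$, then $|X|\ge\lambda$. Otherwise no edge leaves $X$, and $X=\mathcal V$.

Third, $X$ may be a ring whose roots all recorded the same pair $(\tau,p)$. Each node of $X$ either was free throughout the iterations or belonged to a leaving cluster. In the latter case, the ring follows the pointers of that closed cluster to one of its roots. The cluster therefore became leaving in iteration $\tau$, before Step 3, and kept the pointers $\pi_\tau$.

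It follows that every node of $X$ was free or in an active cluster during Step 1 of iteration $\tau$. Moreover, the edges of the ring are the port-$p$ edges of roots that probed in that iteration and the $\pi_\tau$-edges of the other nodes. If $|X|\le\lambda$, probes would have crossed all these edges before the cutoff. The ring would then have been labeled $(\tau,p)$, contradicting $\beta=p$. ∎

**Proposition 1.** *After a regular execution of Algorithm 1, the pointers are acyclic, and all roots lie in at most $\max(1,n/\lambda)$ disjoint closed clusters. If all nodes take part and $n\le N$, the execution is regular and there are at most $K$ clusters.*

*Proof.* The first claim follows from Lemmas 2 and 3 and the last alarm rule.

Just before Step 5, the split clusters, including the split rings, have in total at most as many roots as there were seeds. After Step 5, the only roots outside final clusters are those produced by Halve. The number of seeds is thus at least halved in every phase.

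If $n\le N$, no procedure raises an alarm by Lemma 1, and each token travels at most $n$ edges. After $L$ phases, at most $n/2^L<1$ roots remain outside final clusters. Finally, $n/\lambda\le K$. ∎

## VI. QUANTIZED AVERAGING WITH BALANCE EQUATIONS

The *basin* $B(X)$ of a final cluster $X$ is the union of the trees of its roots. The basins partition $\mathcal V$. Halve does not alter them, since it changes pointers only inside $X$ and keeps $X$ closed.

A cluster can compute averages over its basin. However, it does not know how many roots it has, or how many other clusters look the same. The relative sizes of the basins must therefore be inferred.

### A. Distributed Algorithm with Balance Equations

The clusters are grouped into numbered *classes*, and initially there is one class. For a class $C$, let $B(C)$ be the union of its basins. For $\varphi:\mathcal V\to\mathbb Z$, let $\bar\varphi(C)$ be the average of $\varphi$ over $B(C)$.

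**Query$(\varphi)$.** Each node $v$ knows $\varphi(v)$. The following is repeated $L$ times. The pairs $(\varphi(v),1)$ are summed by a Sweep along all pointers. Each root forms the ratio of its two sums, and each cluster runs Compare on these ratios. If they differ, the cluster runs Halve. A node raises an alarm if it is due to enter its $L$-th Halve, counted over all queries.

Next, each cluster node takes as its item the pair consisting of its class number and the common ratio, in lowest terms. All nodes run Gossip$(K+1)$ on $\mathcal G$, and a node that holds $K+1$ items raises an alarm. The distinct items, in lexicographic order, define and number the new classes.

**Algorithm 2.**

**Initialization:** Run Query$(y)$, where $y(v)=y_v[0]$.

For $j=1,\dots,K$, perform the following steps.

**Step 1. Estimating the weights:** Every node computes the lexicographically least point $x$ of the polytope
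$$P=\Big\{x\ge0:\ \sum_Cx_C=1,\quad \sum_Cx_C\,\bar\varphi_l(C)=0\ \text{ for }1\le l<j\Big\}, \tag{2}$$
whose coordinates are indexed by the current classes. If all $x_C$ are positive, the node outputs $\sum_Cx_C\bar y(C)$ and leaves the algorithm.

**Step 2. Measuring distances:** Otherwise, let $Z$ be the union of the sets $B(C)$ with $x_C=0$. The cluster nodes of these classes start Gossip$(1)$ on $\mathcal G$. From the first arrival time, each node $v$ learns its distance $d(v)\le N$ from them.

**Step 3. Locating the boundary:** The nodes find $t^*=\min_{v\notin Z}d(v)$ by binary search. To test whether $t^*\le t$, they sum the indicator of $d(v)\le t$ by a Sweep along all pointers. Each root with a nonzero sum whose class has $x_C>0$ then starts Gossip$(1)$ on $\mathcal G$.

**Step 4. Adding an equation:** Each node with $d(v)<t^*$ sends one message through every port. Let $\varphi_j(v)$ be the number of these messages that $v$ receives minus the number that it sends. Run Query$(\varphi_j)$.

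A node with no output after iteration $K$ raises an alarm.

**Example 1.** To illustrate Algorithm 2 alone, take the cycle $v_1\to v_2\to v_3\to v_1$ with values $0,0,3$ and three single-node clusters. The first query gives the classes $\{v_1,v_2\}$ and $\{v_3\}$. Then $x=(0,1)$, and $\varphi_1=(-1,0,1)$ separates all three nodes. The next estimate is $x=(0,1,0)$, which gives $\varphi_2=(0,1,-1)$. The two equations force $x=(\frac13,\frac13,\frac13)$, and the output is $1$.

### B. Finite Time Convergence Analysis

**Lemma 4.** *In a regular execution, after Query$(\varphi)$ every node knows $\bar\varphi(C)$ for every current class $C$. It also knows the corresponding averages for all earlier queries. If $n\le N$ and all nodes take part, no query raises an alarm.*

*Proof.* A cluster runs Halve fewer than $L$ times, so in some repetition its roots have equal ratios. Their trees partition the basin, so the common ratio is the average over the basin.

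The final Gossip delivers every item to every node, by Lemma 1. Each item identifies the previous class. All basins in a new class therefore have the same known average for every query so far.

If $n\le N$, a cluster can be halved at most $\log_2N=L-1$ times. By Proposition 1, there are at most $K$ distinct items. ∎

**Proposition 2.** *In a regular execution of Algorithms 1 and 2, every node outputs $q$. If all nodes take part and $n\le N$, the execution is regular.*

*Proof.* By Lemma 4, all nodes compute the same polytope (2). Put $\omega_C=|B(C)|/n>0$. Each message is sent once and received once, so $\sum_v\varphi_l(v)=0$ for every $l$. Hence $\omega\in P$.

Suppose that the lexicographically least point $x$ is positive. If $x\ne\omega$, both points $x\pm\varepsilon(\omega-x)$ belong to $P$ for small $\varepsilon>0$, and one of them precedes $x$. Thus $x=\omega$, and the output is $\sum_C\omega_C\bar y(C)=q$. This proves the first claim.

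Suppose now that iteration $j$ gives no output. Then $Z$ is a nonempty proper subset of $\mathcal V$. The nodes at distance zero lie in $Z$, so $t^*\ge1$. All senders in Step 4 lie in $Z$, and some node outside $Z$ has an in-neighbor at distance $t^*-1$. Therefore
$$\varphi_j\ge0\text{ on }\mathcal V\setminus Z,\qquad \varphi_j(v)>0\text{ for some }v\notin Z. \tag{3}$$

Let $\kappa$ be the number of clusters. Define vectors $a_l,\rho\in\mathbb Q^\kappa$ by
$$a_l(X)=\sum_{v\in B(X)}\varphi_l(v),\qquad \rho(X)=\frac{x_C}{|B(C)|},$$
where $C$ is the class of $X$ at the start of iteration $j$. By (2), $\rho\cdot a_l=0$ for $l<j$. The vector $\rho$ is zero for basins inside $Z$ and positive for the others, so (3) gives $\rho\cdot a_j>0$. Hence $a_j$ is not in the span of $a_1,\dots,a_{j-1}$.

Every $a_l$ has coordinate sum zero. Thus at most $\kappa-1$ iterations give no output. If $n\le N$, then $\kappa\le K$ by Proposition 1, so an output is produced by iteration $K$. Lemmas 1 and 4 exclude all other alarms. ∎

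## VII. QUANTIZED AVERAGING WITH TRANSMISSION STOPPING

### A. Distributed Algorithm without Global Knowledge

Time is divided into epochs $i=1,2,\dots$, whose lengths are fixed by the timetable for parameter $i$.

**Algorithm 3.**

**Initialization:** Every node sets $y_v^s=y_v[0]$ and $z_v^s=1$, and is *awake* in epoch 1.

Each epoch starts with no node alarmed and consists of the following steps.

**Step 1. Announcing:** Each awake node broadcasts one message. A sleeping node that receives one raises an alarm.

**Step 2. Computing:** The awake nodes run Algorithms 1 and 2 afresh with parameter $i$. Sleeping nodes and alarmed nodes send nothing and ignore all messages. A node that obtains an output stores it in lowest terms as $y_v^s/z_v^s$, with $z_v^s>0$.

**Step 3. Spreading alarms:** For $N$ steps, alarms are flooded. Each alarmed node broadcasts at most once, and the receivers become alarmed. The alarmed nodes are awake in epoch $i+1$, and all others sleep.

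### B. Deterministic Convergence Analysis

When $N<n$, the nodes may act on inconsistent information. The next lemma covers such epochs too.

**Lemma 5.** *Whether or not its execution is regular, epoch $i$ lasts $O(N^{7/3}L)$ steps and uses $O(m\lambda L^2)$ messages. Each edge carries $O(\Delta\lambda L^2)$ of them.*

*Proof.* An iteration of Algorithm 1 takes $O(\lambda N+LN)$ steps, and Steps 4 and 5 take $O(N^2)$. The $L$ phases therefore take $O(L\lambda^2N)$ steps. The initialization and each of the $K$ iterations of Algorithm 2 take $O(LN^2)$ steps. Since $\lambda^2N=KN^2=N^{7/3}$, the time bound follows.

We count the messages in three groups, using only rules that each node enforces locally.

*Probes and their Sweeps.* For fixed $\tau$ and $p$, the number of probes sent per step does not increase. Each probe launched by a root thus accounts for at most $\lambda$ messages. Only unexplored nodes launch probes, so each port launches at most one per phase. There are therefore at most $m\lambda$ probe messages per phase, and their Sweeps use at most twice as many.

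*Calls of Route.* A node creates an entry only for a probe that it sent, or for a ring. At most $L(m\lambda+n)$ entries are thus created. In one call of Route, each entry is used at most once to forward a label and at most once to launch it. A node takes part in at most $2L$ calls of Halve, and hence in at most $4L$ calls of Route. This group has $O(m\lambda L^2)$ messages.

*All other messages.* Each of the $L\lambda$ iterations of Algorithm 1 uses $O(L)$ further messages per edge, and the end of each phase uses $O(1)$. The initialization and each iteration of Algorithm 2 use $O(K+L)$ per edge. Announcements and alarms use at most two. As $K^2=\lambda$, the total is $O(\lambda L^2)$ per edge.

For the last claim, note that nothing is sent for probes with $p>\Delta$. An edge thus carries $O(\Delta\lambda)$ messages of the first group per phase. A node holds at most $\Delta\lambda+1$ entries at a time, so it sends $O(\Delta\lambda L)$ messages of the second group. ∎

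**Proposition 3 (main result).** *Consider any strongly connected digraph in the synchronous anonymous model of Section III, with any port numbering and any integer initial values. Under Algorithm 3:*

1. *There is a step $k_0=O(n^{7/3}\log n)$ such that (1) holds and no message is sent after $k_0$.*
2. *The total number of messages is $O(mn^{2/3}\log^2n)$, and each edge carries $O(\Delta n^{2/3}\log^2n)$ of them.*
3. *Every message has $O(\log(nY))$ bits.*

*Proof.* Let $i^*$ be the least $i\ge1$ with $8^i\ge n$. If an alarm is raised in epoch $i^*$, Step 3 delivers it to all nodes. All nodes are then awake in epoch $i^*+1$, which has no alarm by Proposition 2. Hence there is a first epoch $i_0\le i^*+1$ without an alarm.

Some node is awake in epoch $i_0$, because either $i_0=1$ or the preceding epoch had an alarm. If some node were asleep, strong connectivity would give an edge from an awake node to a sleeping one, and Step 1 would raise an alarm. The execution in epoch $i_0$ is therefore regular.

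By Proposition 2, every node stores $q$ in lowest terms. This is (1) with $\alpha=\gcd(n,\sum_uy_u[0])$. In all later epochs every node sleeps, so nothing is sent and no state variable changes.

In epochs $1,\dots,i_0$ we have $N<64n$. The bounds of Lemma 5 grow at least geometrically with $i$, and summing them proves claims 1 and 2.

Labels, port numbers and class numbers have $O(\log n)$ bits. Every input to a Sweep has absolute value at most $\max(n,Y)$. Each node reports at most once in a Sweep, so a report sums at most $n$ inputs. Every message consists of a bounded number of such integers, which proves claim 3. ∎

**Remark 1.** Since $m\ge n$, the time bound is $o(nm^2)$ at every density. The local memory and the computation per step are polynomial in $n$ and $\log Y$. In particular, the least point of (2) is found by solving at most $K$ rational linear programs.

## VIII. COMPARISON WITH MASS SUMMATION

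We call a deterministic algorithm a *mass summation algorithm* if it has the following form. Each node $v$ starts with the mass $(y_v[0],1)$. In each step, a node holding a mass either keeps it or sends all of it through one port. Masses that meet are added. Arbitrary auxiliary messages are allowed. The algorithm *succeeds* when some mass $(y,z)$ satisfies $y/z=q$.

The deterministic algorithms of [1] and [2] have this form. Their state variables are copies of masses, so they cannot satisfy (1) before they succeed.

**Example 2.** For $h\ge2$, take two copies of the path
$$u_1\to\dots\to u_h\to w_1\to\dots\to w_h.$$
In each copy, add edges from every $w_j$ to $u_1$ and $u_2$. Also add an edge from $w_h$ to the node $u_1$ of the other copy. This gives a strongly connected digraph $\mathcal G_h$ with $n=4h$, $m=2n$ and $\Delta=3$. Call the edge from $w_j$ to $w_{j+1}$, or to the other copy when $j=h$, the *forward* edge of $w_j$.

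Give one node the value 1 and all others the value 0. Since $q=1/n$, success requires all masses to merge. In particular, the masses that start at the two nodes $u_1$ must meet, so one of them leaves its copy. Each $w_j$ has a single incoming edge. Hence the last $h$ moves of this mass, up to its first exit, use the forward edges of $w_1,\dots,w_h$ in order.

**Proposition 4.** *Fix $c\ge1$. Suppose that a mass summation algorithm succeeds on Example 2 within $n^c$ steps for every port numbering, using messages of at most $c\log_2n$ bits. Then it sends $\Omega(n^2/\log n)$ messages for some port numbering. This holds even if the nodes know $\mathcal G_h$ and their positions in it, but not the port numbering.*

*Proof.* For $\xi\in\{1,2,3\}^h$, give the forward edge of $w_j$ the port $\xi_j$ in both copies. Number the other edges in a fixed order. Fix $r\in\{2,\dots,h\}$. Record the edge, step and content of every message sent up to success on the two edges leaving the copies of $u_r$.

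We claim that $\xi$ is determined by this record, the copy traversed by the exiting mass, and the step at which this mass last reaches $w_1$ before its first exit. The nodes after $u_r$ on the path have one incoming edge each. The record therefore determines everything that $w_1$ receives, and hence what it sends through each port.

The first mass transmission of $w_1$ after the given arrival uses port $\xi_1$. This reveals $\xi_1$, all messages received by $w_2$, and the step at which the mass reaches $w_2$. Repeating the argument reveals $\xi_2,\dots,\xi_h$, which proves the claim.

There are at most $(4n^{2c}+1)^\mu$ records with at most $\mu$ messages. Hence at most $2n^c(4n^{2c}+1)^\mu$ vectors $\xi$ produce such a record. For large $h$, this number is at most $3^h/2$ for some $\mu=\Omega(h/\log n)$.

Averaged over $\xi$, the two edges therefore carry at least $\mu/2$ messages. Summing over the $h-1$ choices of $r$ gives an average total of at least $(h-1)\mu/2=\Omega(n^2/\log n)$. ∎

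**Remark 2.** On the same instances, Algorithm 3 sends $O(n^{5/3}\log^2n)$ messages. It avoids the lower bound because it never has to learn a route from one basin to another.

**Proposition 5.** *In Example 2, let every forward edge be last in the order of its node. A mass summation algorithm that uses ports in round-robin order then needs at least $2^{n/4}$ steps to succeed, and some node transmits at least $2^{n/4}$ times.*

*Proof.* In the traversed copy, let $t_j$ be the number of mass transmissions by $w_j$ up to the exit. Then $t_h\ge3$. Node $w_j$ uses its forward edge $\lfloor t_j/3\rfloor$ times, and $w_{j+1}$ starts with one mass. Hence $t_{j+1}\le1+t_j/3$.

By backward induction, $t_j\ge3(t_{j+1}-1)\ge2t_{j+1}$. Thus $t_1\ge3\cdot2^{h-1}>2^{n/4}$. Node $w_1$ sends at most one mass per step, which gives the time bound. ∎

**Remark 3.** The polynomial bounds in [1, Propositions 3 and 4], and the transmission bound in [2], therefore fail on general digraphs. The proofs in [1] use the claim that a round-robin packet visits every node within $m^2$ steps. However, the long-run visit frequencies of such a packet are those of the random walk [13], [14], and on digraphs these can be exponentially uneven. Proposition 5 concerns only the stated bounds and does not contradict eventual convergence.

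## IX. CONCLUDING REMARKS

We have shown that deterministic, anonymous, synchronous nodes on any fixed strongly connected digraph can compute their exact average and fall silent using $O(mn^{2/3}\log^2n)$ short messages, without global knowledge. On the sparse digraphs of Example 2, no deterministic polynomial-time mass summation algorithm with short messages matches this bound.

We do not know whether the exponent $2/3$ is optimal. It balances about $\lambda$ messages per edge for forming clusters against about $(n/\lambda)^2$ for distributing the balance equations, so sparser equations could lower it. It is also open whether the same message bound can be reached with logarithmic memory per node.
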